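# A Short Proof of the Discretization Theorem for Weighted Anisotropic Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns paths in a compact region of $\mathbb{R}^n$ whose cost is the integral of a continuous nonnegative weight, which depends on position and direction. We give a short proof of the approximation theorem of Kim and Hespanha. For every $\epsilon>0$, one finite set of vertices allows every path to be replaced by a polygon with the same endpoints, at an extra cost of at most $\epsilon$. The proof uses no derivatives of the weight and no bound on curvature or length.

The polygons lie in the region when it is convex or has Lipschitz boundary. For an arbitrary compact region they stay within distance $\epsilon$ of it. Two examples show that the original statement needs correction: the polygons cannot always be kept in the region, and their cost can fall below the curvature-constrained optimum.

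## 1 Introduction

Let $\mathcal R\subset\mathbb R^n$ be a nonempty compact set, let $\mathcal V$ be the unit sphere, and let $\ell:\mathcal R\times\mathcal V\to[0,\infty)$ be a continuous cost-weighting. A *path* is a continuous map $\rho:[0,T]\to\mathcal R$ that is twice differentiable, with $\|\dot\rho\|=1$, outside a finite set of times. For $x_i,x_f\in\mathcal R$, write $\mathcal P$ for the set of paths from $x_i$ to $x_f$. Write $\mathcal P_{\|\ddot\rho\|\le A}$ for those that are $C^2$ with $\|\ddot\rho\|\le A$.

**Problem 1 (Weighted anisotropic shortest path).** Minimize over $\rho\in\mathcal P$ the cost
$$J[\rho]:=\int_0^T\ell(\rho(t),\dot\rho(t))\,dt .$$

A finite set $\mathcal X\subset\mathcal R$ turns this into a graph search. One keeps only the set $\mathcal P_{\bar{\mathcal X}}$ of polygonal paths in $\mathcal P$ with vertices in $\bar{\mathcal X}:=\mathcal X\cup\{x_i,x_f\}$. For continuously differentiable $\ell$, Kim and Hespanha [7, Theorem 1] state that for all $A,\epsilon>0$ some finite $\mathcal X$ satisfies
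$$\inf_{\mathcal P_{\bar{\mathcal X}}}J-\epsilon\;\le\;\inf_{\mathcal P_{\|\ddot\rho\|\le A}}J\;\le\;\inf_{\mathcal P_{\bar{\mathcal X}}}J,\qquad\forall x_i,x_f\in\mathcal R. \tag{1}$$
Here $\inf\emptyset=+\infty$. The substance of (1) is its first inequality, which is the one argued in [7]. Read literally, the statement is false in two respects.

1. A segment between two points of $\mathcal R$ may leave $\mathcal R$, and the construction in [7] does not prevent this. If such segments are forbidden, the first inequality can fail at a cusp. We prove it **exactly as printed when $\mathcal R$ is convex or has Lipschitz boundary**. We also prove it **for every compact $\mathcal R$** when arbitrarily short segments of this kind are allowed.

2. A polygon has corners, so it can be cheaper than every path of curvature at most $A$. Because of this, (1) can fail even on a square. The second inequality holds with $\mathcal P$ in the middle, a change that also strengthens the first. It holds as printed whenever the curvature bound does not raise the optimal cost.

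The idea of the proof is to choose the polygons first and the sample points afterwards. We fix one nearly optimal polygon for each pair of points in a finite net, and take their vertices as $\mathcal X$. Only the two endpoints of a path then have to be moved to the net, so no rounding error accumulates along it.

Section 3 gives the proof. Section 4 deduces that any sufficiently dense sample also works, with containment in $\mathcal R$ guaranteed when $\mathcal R$ is convex. Section 5 contains the two counterexamples.

## 2 Related work

The proof in [7] fixes a dense sample and rounds many points of a curve to it. It tracks position, direction and spacing errors with separate tolerances, and compares costs piece by piece using the gradients of $\ell$. Its final estimate involves the length of the curve, so uniformity in the endpoints requires a further bound on that length.

Rounding to a given sample is also the usual method elsewhere. Bernstein et al. [3] treat Euclidean length. A short proof for arbitrary compact sets, with edges that may leave the set, is in Arias-Castro and Le Gouic [1, Proposition 1]. Taupin [8] obtains rates for isotropic Lipschitz weights bounded away from zero, on sets of positive reach.

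In the anisotropic case, Borndörfer, Danecker and Weiser [4] obtain rates for planar flight time in a wind field, using bounds on the curvature and length of minimizers. Davis and Sethuraman [6] use Gamma convergence for random samples of a convex domain, with fixed endpoints and an elliptic integrand that is convex in the velocity. These works give rates or convergence of minimizers, which we do not. Their hypotheses do not cover the general weights of Problem 1.

The ingredients used here are familiar. Lemma 1 is the classical approximation of a parametric integral by inscribed polygons, associated with Weierstrass and Tonelli. The homogeneous form of the integrand also appears in [4, 6]. Joining the points of a net by shortest paths is the standard way to approximate a compact length space by graphs [5, Section 7.5]. Reaching a stored route through nearby access points is the idea of transit-node routing [2]. Lemma 2 uses the usual inward translation at a Lipschitz boundary. Our contribution is to combine these so that the error estimates of [7] become unnecessary.

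## 3 Discretization

Extend $\ell$ to a continuous nonnegative function on $\mathbb R^n\times\mathcal V$, for instance by Tietze's theorem. Any extension will do, and the choice is irrelevant for polygons that stay in $\mathcal R$. Let $M$ be the maximum of $\ell$ on $(\operatorname{conv}\mathcal R)\times\mathcal V$.

The *polygon* $\langle p_0,\dots,p_m\rangle$ follows the segments between consecutive vertices at unit speed, skipping those of length zero. For a polygon $\sigma$, we write $\langle a,\sigma,b\rangle$ for the result of adding a first vertex $a$ and a last vertex $b$. Costs add over sides, and a side joining $p,q\in\mathcal R$ costs at most $M\|q-p\|$.

A *$\delta$-net* is a finite subset of $\mathcal R$ that comes within distance $\delta$ of every point of $\mathcal R$. We say that $\mathcal R$ has *Lipschitz boundary* if, near each boundary point and in suitable orthonormal coordinates, it coincides with the epigraph of a Lipschitz function.

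**Theorem 1.** *Let $\mathcal R$ be compact, let $\ell$ be continuous and nonnegative, and let $\epsilon>0$.*

*(a) There is a finite set $\mathcal X\subset\mathcal R$ with the following property. For every path $\rho$, some polygon with the same endpoints has all its other vertices in $\mathcal X$, has sides of length at most $\epsilon$, and costs at most $J[\rho]+\epsilon$.*

*(b) If $\mathcal R$ is convex or has Lipschitz boundary, then $\mathcal X$ can be chosen so that these polygons also lie in $\mathcal R$. In that case, for all $x_i,x_f\in\mathcal R$ and all $A>0$,*
$$\inf_{\mathcal P_{\bar{\mathcal X}}}J-\epsilon\le\inf_{\mathcal P}J\le\inf_{\mathcal P_{\bar{\mathcal X}}}J
\qquad\text{and}\qquad
\inf_{\mathcal P_{\bar{\mathcal X}}}J-\epsilon\le\inf_{\mathcal P_{\|\ddot\rho\|\le A}}J. \tag{2}$$

Part (a) and the convex case need only the first lemma below. The second serves only to keep polygons inside a nonconvex region. Both are proved in the Appendix.

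**Lemma 1.** *For any path $\rho:[0,T]\to\mathcal R$, the inscribed polygons $\sigma_m:=\langle\rho(0),\rho(T/m),\rho(2T/m),\dots,\rho(T)\rangle$ have sides of length at most $T/m$, and $J[\sigma_m]\to J[\rho]$.*

**Lemma 2.** *Suppose that $\mathcal R$ has Lipschitz boundary, and let $\delta>0$.*

*(i) There is a finite $\mathcal Z\subset\mathcal R$ such that every point of $\mathcal R$ is joined to a point of $\mathcal Z$ by a segment in $\mathcal R$ of length at most $\delta$.*

*(ii) For every path $\rho$, some polygon in $\mathcal R$ with the same endpoints has sides of length at most $\delta$ and costs at most $J[\rho]+\delta$.*

*Proof of Theorem 1.* Call a polygon *admissible* if its vertices are in $\mathcal R$ and its sides have length at most $\epsilon$. Set $\delta:=\epsilon/(2+4M)$ and take a $\delta$-net $\mathcal Z$.

For each ordered pair $(a,b)\in\mathcal Z^2$ that can be joined by an admissible polygon, choose one, $\pi_{ab}$, whose cost is within $\delta$ of the infimum over all such polygons. This is possible because costs are nonnegative. Let $\mathcal X$ consist of $\mathcal Z$ and the vertices of these finitely many polygons.

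Let $\rho$ be any path, from $x_i$ to $x_f$ say. Choose $a,b\in\mathcal Z$ within $\delta$ of $x_i,x_f$, respectively. By Lemma 1, some admissible polygon $\sigma$ from $x_i$ to $x_f$ has $J[\sigma]\le J[\rho]+\delta$. The polygon $\langle a,\sigma,b\rangle$ is admissible, so $\pi_{ab}$ exists and
$$J[\pi_{ab}]\le J[\langle a,\sigma,b\rangle]+\delta\le J[\rho]+2\delta+2M\delta .$$
The admissible polygon $\langle x_i,\pi_{ab},x_f\rangle$ therefore costs at most
$$J[\pi_{ab}]+2M\delta\le J[\rho]+(2+4M)\delta=J[\rho]+\epsilon .$$
This proves (a).

If $\mathcal R$ is convex, admissible polygons already lie in $\mathcal R$. If it has Lipschitz boundary, add containment in $\mathcal R$ to the definition of admissibility. The same argument then applies, with $\mathcal Z,a,b$ from Lemma 2(i) and $\sigma$ from Lemma 2(ii). Taking infima gives (2), since $\mathcal P_{\bar{\mathcal X}}$ and $\mathcal P_{\|\ddot\rho\|\le A}$ are subsets of $\mathcal P$. ∎

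*Remark.* We allow constant paths, of cost zero, whereas [7] requires $T>0$. The theorem holds under either convention. Indeed, the polygon constructed above can be constant only if $x_i=x_f\in\mathcal Z$. For each $z\in\mathcal Z$ at which a nonconstant path starts, add to $\mathcal X$ the far end of an admissible segment from $z$ with length in $(0,\delta]$. Going out and back along it costs at most $2M\delta\le\epsilon$.

## 4 Dense sampling

The set built above depends on nearly optimal polygons, while the one in [7] is simply a fine net. That form of the result follows by continuity. Define
$$F(x,w):=\|w\|\,\ell(x,w/\|w\|)\quad(w\ne0),\qquad F(x,0):=0 .$$
This function is continuous, since $\ell$ is continuous and $\mathcal V$ is compact. It is positively homogeneous in $w$, and
$$J[\langle p,q\rangle]=\int_0^1F\big(p+s(q-p),\,q-p\big)\,ds. \tag{3}$$

**Corollary 1.** *Under the hypotheses of Theorem 1, there is $\eta>0$ such that every $\eta$-net has the property in Theorem 1(a), with $2\epsilon$ in place of $\epsilon$. If $\mathcal R$ is convex, every such net also satisfies (2) with $2\epsilon$.*

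*Proof.* Let $N$ be the size of the set $\mathcal X$ in Theorem 1(a). Deleting a loop does not increase cost, so the polygons provided there may be taken to have at most $N+1$ sides.

By (3), the cost of a side is uniformly continuous on $\mathcal R\times\mathcal R$. Choose $\eta\le\epsilon/2$ so that moving each end of a side by at most $\eta$ changes its cost by at most $\epsilon/(N+1)$. Now move each intermediate vertex to a nearest point of the given $\eta$-net. The total cost and the length of each side grow by at most $\epsilon$. If $\mathcal R$ is convex, the new polygon lies in $\mathcal R$. ∎

## 5 Limits of the original statement

Both corrections made in Section 1 are needed, even for polynomial weights.

**Example 1 (Polygons cannot always stay in the region).** Take $\ell\equiv1$, $A=2$, and
$$\mathcal R=\{(s,u):0\le s\le1,\ s^2\le u\le2s^2\}.$$
The parabola $u=s^2$ joins $(0,0)$ to $(1,1)$ with finite cost and curvature at most $2$. However, no nontrivial segment from the origin lies in $\mathcal R$. Any other point $(s,u)\in\mathcal R$ has $u>0$, so $\lambda u\le2\lambda^2s^2$ fails for small $\lambda>0$. Hence $\mathcal P_{\bar{\mathcal X}}$ is empty for every $\mathcal X$, and the first inequality in (1) fails.

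**Example 2 (The middle term must be changed).** Take $\mathcal R=[0,1]^2$, $\ell(x,v)=v_1^2v_2^2$, $\epsilon=1/10$, and any $A\ge1$. We show that no $\mathcal X$ satisfies (1).

Suppose that $\mathcal X$ is empty, and let $x_i=(0,0)$, $x_f=(1,1)$. The best available polygon is the diagonal, of cost $\sqrt2/4>0.35$. The quarter circle $(1-\cos t,\sin t)$ has curvature $1$ and cost $\pi/16<0.2$. So the first inequality fails.

Suppose instead that $\mathcal X$ contains a point $z$. Choose signs so that $x_i=z\pm(\tfrac12,0)$ and $x_f=z\pm(0,\tfrac12)$ lie in the square. Then $\langle x_i,z,x_f\rangle$ costs zero.

Now let $\rho\in\mathcal P_{\|\ddot\rho\|\le A}$. By Rolle's theorem, $\dot\rho(t_0)$ is parallel to the diagonal vector $x_f-x_i$ at some time $t_0$. If $\varphi$ is the angle turned from that time, the weight along $\rho$ equals $\frac14\cos^2 2\varphi$. It is therefore at least $1/16$ whenever $|t-t_0|\le\pi/(6A)$. Since $T\ge1/\sqrt2>\pi/(6A)$, we get $J[\rho]\ge\pi/(96A)>0$. So the second inequality fails.

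## 6 Conclusion

The discretization theorem of [7], with the two corrections above, follows from the convergence of inscribed polygons and the existence of a finite net. A continuous nonnegative weight is enough, and one sample serves all endpoints and all curvature bounds.

Like the statement in [7], Theorem 1 gives no bound on the number of sample points. Our proof also does not yield the gradient estimate that motivates honeycomb sampling there. Quantitative conclusions require further hypotheses, such as those in [4, 8].

## Appendix

*Proof of Lemma 1.* The path $\rho$ is $1$-Lipschitz, which gives the bound on the sides. We may assume $T>0$. Let $\rho_m:[0,T]\to\mathbb R^n$ agree with $\rho$ at the times $kT/m$ and be affine in between. By (3) and the homogeneity of $F$,
$$J[\sigma_m]=\int_0^TF(\rho_m(t),\dot\rho_m(t))\,dt .$$
The integrand lies in $[0,M]$ because $\|\dot\rho_m\|\le1$.

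For almost every $t$, the derivative $\dot\rho(t)$ exists and $t/T$ is irrational. At such a time, $\dot\rho_m(t)$ is a convex combination of a left and a right difference quotient of $\rho$ at $t$, with steps at most $T/m$. Hence $\dot\rho_m(t)\to\dot\rho(t)$. Also $\rho_m(t)\to\rho(t)$, so the integrand tends to $\ell(\rho(t),\dot\rho(t))$. Bounded convergence gives $J[\sigma_m]\to J[\rho]$. ∎

*Proof of Lemma 2.* Let $p$ be a boundary point. Choose $r\in(0,\delta]$ and coordinates $x=(x',x_n)$ in which $\mathcal R$ coincides on the open ball $B(p,2r)$ with $\{x_n\ge f(x')\}$, where $f$ is $L$-Lipschitz. Define the nonempty open sets
$$U_p:=B(p,r),\qquad C_p:=\{w:w_n>L\|w'\|,\ \|w\|<r\}.$$
The Lipschitz bound gives
$$x+sw\in\operatorname{int}\mathcal R\qquad\text{for all }x\in\mathcal R\cap U_p,\ w\in C_p,\ s\in(0,1]. \tag{4}$$
For an interior point $p$, the same holds with $L=0$ and any $r\in(0,\delta]$ such that $B(p,2r)\subset\mathcal R$.

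(i) For each $p\in\mathcal R$, pick $z_p\in p+C_p$. The set $U_p\cap(z_p-C_p)$ is an open neighborhood of $p$. By (4), every point of $\mathcal R$ in it is joined to $z_p$ by a segment in $\mathcal R$ of length at most $\delta$. Take a finite subcover, and let $\mathcal Z$ consist of the corresponding points $z_p$.

(ii) By compactness, $\rho$ splits into finitely many arcs, each lying in a single $U_p$. Costs add, and subdividing a side does not change its cost. It therefore suffices to replace one such arc $\gamma$, from $x$ to $y$, by polygons in $\mathcal R$ with cost arbitrarily close to $J[\gamma]$.

Fix $w\in C_p$. By (4), the translate $\gamma+w$ has compact image in $\operatorname{int}\mathcal R$, so its inscribed polygons $\sigma_m$ lie in $\mathcal R$ for large $m$. By (4) again, so does $\langle x,\sigma_m,y\rangle$. The cost of this polygon is within $2M\|w\|$ of $J[\sigma_m]$, which tends to $J[\gamma+w]$ by Lemma 1. Finally, $J[\gamma+w]\to J[\gamma]$ as $w\to0$ in $C_p$, by the uniform continuity of $\ell$ on $\mathcal R\times\mathcal V$. ∎
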